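# What Is a Sub-reward Worth? The Regret Exponent of Multi-facet Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a multi-facet contextual bandit, the learner plays one arm in each of $K$ facets. The final reward is an unknown Lipschitz function of the $K$ sub-rewards, and only some of the sub-rewards are reported. We determine what a missing sub-reward costs. For linear facets of dimensions $d_1,\dots,d_K$ and arm sets chosen by an adaptive adversary, the minimax regret is $T^{(D+1)/(D+2)+o(1)}$. Each observed facet contributes $1$ to $D$, and each hidden facet contributes $(d_k+1)/2$. The contributions add even though the adversary may correlate the facets arbitrarily. The proof rests on a new ordered, $K$-parameter incidence theorem for points and hyperplanes, with sharp exponents.

## 1 Introduction

Many recommendations are bundles, such as a set of products or a treatment plan with several components. Ban, He and Cook [1] modeled them as *multi-facet contextual bandits*. Each component has its own bandit and its own sub-reward, and the user's overall feedback is an unknown Lipschitz function $H$ of the sub-rewards.

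A distinctive feature of their model is that sub-rewards may be missing. Their regret theorem, however, requires all of them, together with a neural tangent kernel representation of the rewards. The partial case is evaluated only by experiments. This suggests a basic question: *how much regret does one missing sub-reward cause, and do the costs of several missing sub-rewards add?*

We answer it for linear facets. If all sub-rewards are reported, the facets are quickly identified and a Lipschitz bandit in dimension $K$ remains. If facet $k$ is hidden, one can use its $d_k$ raw features in place of its sub-reward. So a hidden facet costs between $1$ and $d_k$ dimensions. The answer is the midpoint, and the costs add. For example, two facets of dimension three have regret exponent $3/4$, $4/5$ or $5/6$ when two, one or no sub-rewards are reported. In the last case, using raw features gives $7/8$.

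The main challenge is additivity. A guess of the facet parameters is explored near an arm combination only if an *earlier* sample lies in $K$ slabs *simultaneously*, one per facet. For a fixed product of arm sets, one can explore a product of one-facet designs. This is no longer possible when the arm sets change over time or some combinations are forbidden. Moreover, one-facet bounds do not multiply for formal reasons. In a random tournament on $N$ vertices, and also in its reverse, every sequence without a forward arc has length $O(\log N)$. Yet no pair is an arc of both.

Our contributions are as follows.

(1) **Geometry.** We prove a sharp bound on the length of a sequence that avoids simultaneous incidences with its past (Theorem 5.1).

(2) **Algorithm.** We combine slab-based upper confidence bounds with an optimistic exponential-weights master. Its regret depends only logarithmically on the number of candidate parameters.

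(3) **Theoretical analysis.** We prove regret $T^{(D+1)/(D+2)+o(1)}$ against adaptive adversaries (Theorem 5.4), and a matching lower bound for every set of observed facets (Theorem 6.2).

## 2 Related Work

**Multi-facet and Lipschitz bandits.** Factored bandits [2] also have product action sets, but each factor must have a uniformly best arm. We assume no monotonicity. Applying Lipschitz contextual bandits [3] to the raw features gives our bound with $d_k$ in place of $(d_k+1)/2$.

**Bandits with unknown links.** Single-index bandits have recently been studied under distributional assumptions on the arms or contexts [4, 5, 6]. For $r$ indices, the dimension-free exponent $(r+1)/(r+2)$ appears in [7]. Theorem 6.2 shows that such exponents cannot extend to arbitrary arm sets. Our counting of confidence widths follows the eluder argument [8]. The master is EXP4 [9] with a bonus for optimistic experts, in the spirit of [10].

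**Incidence lower bounds.** The closest work is by Cohen, Pohoata and Zakharov [11]. They prove that among $\delta^{-3/2-o(1)}$ incident point–line pairs in the unit square, some point is within $\delta$ of the line of another pair. This is the unordered case $K=1$, $d_1=2$ of Theorem 5.1. Pohoata [12] showed that their exponent is sharp, and Lemma 6.1 is a direct extension of his construction.

We take our framework from [11]: anisotropic cells, a limiting Lipschitz function, and an initial estimate followed by the high–low method of Roth and of Guth, Solomon and Wang [13]. Our main new step is Lemma 8.3, which finds one location and scale that work for all facets at once. Its proof borrows the idea of maximizing a derivative from Preiss [14]. Its splitting step is modeled on the product structure of Einsiedler and Katok [15].

## 3 Problem Definition

An arm combination is $X=(x^1,\dots,x^K)$, where $x^k$ lies in the unit ball of $\mathbb R^{d_k}$. A parameter $\theta=(\theta^1,\dots,\theta^K)$ lies in the same product of balls. Write
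$$\theta X=(\langle\theta^1,x^1\rangle,\dots,\langle\theta^K,x^K\rangle).$$

In round $t\in[T]$, an adversary who knows the past offers a finite nonempty set $\mathbf S_t$ of combinations. In [1] this is a product of $K$ arm sets. Our upper bound does not need the product structure.

The learner plays $X_t\in\mathbf S_t$. The sub-rewards are the coordinates of $\theta_*X_t$, and the final reward is
$$R_t=\mathcal H(X_t)+\epsilon_t,\qquad \mathcal H(X)=H(\theta_*X).$$
Both $\theta_*$ and $H$ are unknown. As in the regret theorem of [1], $H(0)=0$ and $H$ is $1$-Lipschitz in the Euclidean norm. The noise is conditionally centered and $1$-sub-Gaussian. The regret is
$$\mathbf{Reg}=\mathbb E\sum_{t=1}^T\Big(\max_{X\in\mathbf S_t}\mathcal H(X)-\mathcal H(X_t)\Big).$$

**Availability of sub-rewards.** The learner always sees $R_t$. It also sees the sub-rewards of the facets in a fixed set $O\subseteq[K]$, without noise as in [1]. The other facets are *hidden*. Define
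$$D=|O|+\sum_{k\notin O}\frac{d_k+1}{2}.$$

Throughout, $T\ge2$. Constants, including those in $\mathcal O$ and $\lesssim$, may depend on $K$, the $d_k$, and a slack parameter $\gamma>0$.

## 4 Proposed Algorithm

We first remove the observed facets. We then build one expert for each candidate parameter, and finally combine the experts. Set
$$\varepsilon=T^{-1/(D+2)},\qquad B=C\sqrt{\log T},$$
where $C$ is a large constant.

### 4.1 Observed facets

Suppose an offered combination has, in an observed facet, an arm outside the span of the arms already played there. The learner plays it and skips the steps below. This happens at most $\sum_k d_k$ times and costs $\mathcal O(1)$ regret in total.

In every other round, all observed sub-rewards can be computed before playing. Replace each arm of an observed facet by its sub-reward. That facet then has dimension one and parameter $1$. Hence, in the rest of this section and in Section 5, we may treat all facets as hidden, with $D=\sum_k(d_k+1)/2$.

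### 4.2 Upper confidence bound

Let $\Theta$ be an $\varepsilon$-net of the parameters in the norm $\max_k\|\theta^k\|$, with $\log|\Theta|\lesssim\log T$. Let $c(\theta,X)$ be a nearest point to $\theta X$ in $\varepsilon\mathbb Z^K$. The past rounds in the corresponding product of slabs are
$$J_t(\theta,X)=\{s<t:\|\theta X_s-c(\theta,X)\|_\infty\le2\varepsilon\}.$$
Let $\bar R_t(\theta,X)$ be the average of $R_s$ over this set, or $0$ if the set is empty. Define the width
$$W_t(\theta,X)=B\big/\sqrt{1+|J_t(\theta,X)|}.$$

### 4.3 Arm selection

**Algorithm 1.** In each round $t$:

1. Start with $\mathbf Y_t=\emptyset$. While there are $X\in\mathbf S_t$ and $\theta\in\Theta$ with $\|\theta(X'-X)\|_\infty\ge\varepsilon$ for all $X'\in\mathbf Y_t$, add $X$ to $\mathbf Y_t$.
2. For each $\theta\in\Theta$, let $Z_t(\theta)$ maximize $\bar R_t(\theta,\cdot)+W_t(\theta,\cdot)$ over $\mathbf Y_t$. Set $b_t(\theta)=2W_t(\theta,Z_t(\theta))$.
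3. Draw $\theta_t$ from $\pi_t(\theta)\propto\exp\big(-\varepsilon^{D+1}\sum_{s<t}L_s(\theta)\big)$. Play $X_t=Z_t(\theta_t)$, and let $P_t$ be its conditional law.
4. Clip $R_t$ to $[-B,B]$, obtaining $\tilde R_t$. Set
$$L_t(\theta)=(B-\tilde R_t)\frac{\mathbf 1\{Z_t(\theta)=X_t\}}{P_t(X_t)}+2B-b_t(\theta).$$

## 5 Regret Analysis

The following theorem controls both the size of $\mathbf Y_t$ and the total bonus. It is proved in the Appendix.

**Theorem 5.1.** *Let $\gamma>0$ and $\delta_1,\dots,\delta_K\in(0,1]$. Let $(X_i,\theta_i)_{i=1}^N$ be combinations and parameters. Suppose that for every $i<j$ there is a facet $k$ with*
$$|\langle\theta_j^k,x_i^k-x_j^k\rangle|\ge\delta_k.$$
*Then $N\lesssim\prod_{k=1}^K\delta_k^{-(d_k+1)/2-\gamma}$.*

Let $\mathcal N$ be the largest possible $N$ when every $\delta_k=\varepsilon$. Then $\mathcal N\lesssim\varepsilon^{-D-\gamma}$ for every $\gamma>0$.

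**Lemma 5.2.** *Always $|\mathbf Y_t|\le\mathcal N$ and $\sum_tb_t(\theta_t)\le4B\sqrt{\mathcal NT}$.*

*Proof.* The combinations added in step 1, with their witnesses $\theta$, satisfy the hypothesis of Theorem 5.1. This gives the first claim.

Put $n_t=|J_t(\theta_t,X_t)|$. Call $s<t$ a neighbor of $t$ if $\|\theta_t(X_s-X_t)\|_\infty<\varepsilon$. Round $t$ has at most $n_t$ neighbors. So the rounds with $n_t<j$ can be colored greedily with $j$ colors, each differently from its neighbors. Each color class has at most $\mathcal N$ members. Hence the $i$-th smallest value of $n_t+1$ is at least $i/\mathcal N$. Summing $2B\sqrt{\mathcal N/i}$ over $i\le T$ gives the second claim. ∎

Fix $\theta_\circ\in\Theta$ within $\varepsilon$ of $\theta_*$.

**Lemma 5.3.** *With probability at least $1-1/T$, for every $t$,*
$$\max_{X\in\mathbf S_t}\mathcal H(X)\le\mathcal H(Z_t(\theta_\circ))+b_t(\theta_\circ)+\mathcal O(\varepsilon).$$

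*Proof.* If $s\in J_t(\theta_\circ,X)$, then $\|\theta_*(X_s-X)\|_\infty\le5\varepsilon$. For a fixed grid point, the noise summed over the first $n$ visits to its product of slabs is sub-Gaussian with variance proxy $n$. There are $\mathcal O(\varepsilon^{-K})=\mathcal O(T)$ grid points. A union bound over these and over $n\le T$ gives, for all $t$ and $X$,
$$|\bar R_t(\theta_\circ,X)-\mathcal H(X)|\le W_t(\theta_\circ,X)+5\sqrt K\varepsilon.$$
For empty $J_t$ this holds because $|\mathcal H|\le\sqrt K\le B$.

By step 1, the best combination $X$ has some $X'\in\mathbf Y_t$ with $\|\theta_\circ(X'-X)\|_\infty<\varepsilon$. Thus $\mathcal H(X')\ge\mathcal H(X)-\mathcal O(\varepsilon)$. Comparing the indices of $X'$ and $Z_t(\theta_\circ)$ in step 2 proves the claim. ∎

**Theorem 5.4.** *For every $\gamma>0$ and every adaptive adversary, Algorithm 1 satisfies*
$$\mathbf{Reg}\lesssim T^{\frac{D+1}{D+2}+\gamma}.$$

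*Proof.* Let $\mathbb E_t$ condition on the past and $\mathbf S_t$. Clipping changes a mean by $\mathcal O(1/T)$, so
$$\mathbb E_tL_t(\theta)=3B-\mathcal H(Z_t(\theta))-b_t(\theta)+\mathcal O(1/T).$$
Also $L_t\ge0$ and $\mathbb E_t\sum_\theta\pi_t(\theta)L_t(\theta)^2\le8B^2(\mathcal N+1)$.

For nonnegative losses, exponential weights with rate $\eta=\varepsilon^{D+1}$ satisfies
$$\sum_t\Big(\sum_\theta\pi_t(\theta)L_t(\theta)-L_t(\theta_\circ)\Big)\le\frac{\ln|\Theta|}{\eta}+\frac\eta2\sum_{t,\theta}\pi_t(\theta)L_t(\theta)^2.$$
Take expectations and apply Lemmas 5.3 and 5.2. Since $T=\varepsilon^{-D-2}$,
$$\mathbf{Reg}\lesssim\varepsilon T+B\sqrt{\mathcal NT}+\frac{\log T}{\eta}+\eta B^2\mathcal NT\lesssim\varepsilon^{1-\gamma}T\log T.$$
This implies the stated bound. ∎

## 6 Lower Bound

The lower bound needs only one fixed product of arm sets and Gaussian noise. We use Pohoata's number field construction [12], with a sum of squares in place of a square.

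**Lemma 6.1.** *Let $d\ge1$ and $\gamma>0$. For all small $\delta$, there are $\gtrsim\delta^{-(d+1)/2+\gamma}$ pairs $(x_i,\theta_i)$ of vectors in the unit ball of $\mathbb R^d$ such that $|\langle\theta_j,x_j\rangle|\ge\delta$ and $|\langle\theta_j,x_i-x_j\rangle|\ge\delta$ for $i\ne j$.*

*Proof.* Fix a totally real number field $F\subset\mathbb R$ of degree $g\ge1/\gamma$, for example a real cyclotomic field. Consider the pairs $(u,a)$ in which:

- $u$ is a $(d-1)$-tuple of algebraic integers of $F$ with all conjugates bounded by $M$ in absolute value;
- $a$ is an algebraic integer of $F$ of trace zero with all conjugates bounded by $M^2$ in absolute value.

Counting lattice points gives $\gtrsim M^{g(d-1)+2(g-1)}$ pairs. For a small constant $c$, set
$$x=c\Big(\frac uM,\frac{u\cdot u+a}{M^2}\Big),\qquad\theta=c\Big(-\frac{2u}M,1\Big).$$
For distinct pairs, $\langle\theta',x-x'\rangle=c^2M^{-2}y$, where
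$$y=(u-u')\cdot(u-u')+a-a'.$$
If $u\neq u'$, then $y$ has positive trace. Otherwise $y=a-a'\ne0$. So $y$ is a nonzero algebraic integer whose conjugates are $\mathcal O(M^2)$. Its norm is a nonzero integer, which gives $|y|\gtrsim M^{-2(g-1)}$.

The separation is therefore $\gtrsim M^{-2g}$. Choose $M\asymp\delta^{-1/(2g)}$ so that it is at least $2\delta$. Finally, discard one pair $(x_0,\theta_0)$ and replace each $x_i$ by $(x_i-x_0)/2$. ∎

Products of these configurations show that the exponents in Theorem 5.1 are sharp.

**Theorem 6.2.** *For every $O$, every $\gamma>0$ and all large $T$, there is a fixed product of arm sets on which every algorithm has $\mathbf{Reg}\gtrsim T^{\frac{D+1}{D+2}-\gamma}$ for some $(\theta_*,H)$.*

*Proof.* In a hidden facet, use the pairs of Lemma 6.1. In an observed facet, use the pairs $(i\delta e_1,e_1)$ for $1\le i\le1/\delta$. Their product consists of $N\gtrsim\delta^{-D+\gamma}$ pairs $(X_j,\theta_j)$, where we may assume $\gamma<1$. Instance $j$ has standard Gaussian noise and
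$$\theta_*=\theta_j,\qquad H(r)=\big(\delta-\|r-\theta_jX_j\|_\infty\big)_+.$$
This $H$ is $1$-Lipschitz and vanishes at $0$. Combination $X_j$ has mean $\delta$, and all others have mean $0$. The observed sub-rewards do not depend on $j$.

Let $T_j$ count the plays of $X_j$, and let $\mathbb E_0$ refer to $H=0$. Pinsker's inequality gives
$$\mathbb E_jT_j\le\mathbb E_0T_j+\tfrac T2\sqrt{\delta^2\,\mathbb E_0T_j}.$$
Take $\delta=cT^{-1/(D+2-\gamma)}$ with $c$ small, so that $N\ge4$ and $\delta^2T\le N$. The average of $\mathbb E_jT_j$ over $j$ is then at most $3T/4$. Some instance has regret at least $\delta T/4$. ∎

## 7 Conclusion

The minimax regret of multi-facet contextual bandits with linear facets and a Lipschitz final reward function is $T^{(D+1)/(D+2)+o(1)}$. Reporting the sub-reward of facet $k$ removes exactly $(d_k-1)/2$ from $D$, whichever other sub-rewards are reported. Adaptive arm sets and constraints between facets do not change the exponent.

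## 8 Appendix

We prove Theorem 5.1. Put $\kappa_k=(d_k+1)/2$. Logarithms have base $2$, and $|\cdot|$ is the $\ell_1$ norm. Inequalities, $\vee$, $\wedge$ and addition of a scalar act coordinatewise on vectors.

### 8.1 Flags and cells

A *flag* is $\omega=(u^k,v^k,z^k)_{k\le K}$, with $u^k,v^k\in[-1,1]^{d_k-1}$ and $z^k\in[-1,1]$. In facet $k$, its *point* is $(u^k,z^k)$. Its *hyperplane* is $(v^k,c^k)$, where $c^k=z^k-\langle v^k,u^k\rangle$. Dropping the superscript $k$, define
$$A(\omega,\omega')=z-\langle v',u\rangle-c'=z-z'-\langle v',u-u'\rangle.$$
A sequence of flags is *$\lambda$-separated* if for every $i<j$ there is $k$ with $|A^k(\omega_i,\omega_j)|\ge2^{-\lambda_k}$.

**Definition 8.1.** A *resolution* is an element of
$$\mathcal D=\{q=(\alpha,\beta,\tau)\in(\mathbb R^K)^3:\tau\le\alpha+\beta\}.$$
Let $\Pi$ be the subspace $\tau=\alpha+\beta$, and let $\mathcal D_+$ and $\Pi_+$ be the nonnegative parts. For $s\in\mathbb R^K$, put $s^P=(s,0,s)$ and $s^H=(0,s,s)$.

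For $q\in\mathcal D_+$, the *$q$-cell* of a flag is specified in each facet by
$$\bar u=2^{-\alpha}\lfloor2^\alpha u\rfloor,\qquad\bar v=2^{-\beta}\lfloor2^\beta v\rfloor,\qquad\bar z=\lfloor2^\tau(z-\langle\bar v,u-\bar u\rangle)\rfloor.$$
Two flags are *$q$-close with constant $Q\ge2$* if, in each facet,
$$|u-u'|\le Q2^{-\alpha},\qquad|v-v'|\le Q2^{-\beta},\qquad|A(\omega,\omega')|\le Q2^{-\tau}.$$
For a finite sequence of flags, $M(q)$ is the largest fraction of its members lying in one $q$-cell.

We use three facts.

**(C1)** Flags in one $q$-cell are $q$-close with constant $\mathcal O(1)$. Indeed, $|z-z'-\langle\bar v,u-u'\rangle|\le2^{-\tau}$, and replacing $\bar v$ by $v'$ costs $\mathcal O(2^{-\alpha-\beta})$.

**(C2)** The flags that are $q$-close to a fixed $\omega'$ with constant $Q$ meet $Q^{\mathcal O(1)}$ cells. There are $Q^{\mathcal O(1)}$ choices of $(\bar u,\bar v)$. Given these, $z-\langle\bar v,u-\bar u\rangle=z'+\langle v',\bar u-u'\rangle+\mathcal O(Q2^{-\tau})$.

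**(C3)** For $p=(\alpha,\beta,\tau)\in\Pi_+$, *normalize* a $p$-cell by
$$(u,v,z)\mapsto\big(2^\alpha(u-\bar u),\ 2^\beta(v-\bar v),\ 2^\tau(z-\langle\bar v,u-\bar u\rangle)-\bar z\big).$$
This maps flags to flags and multiplies $A^k$ by $2^{\tau_k}$. Let $s\ge0$. Up to constants, two flags in the cell are $(p+s^P)$-close in facet $k$ exactly when their normalized points are within $2^{-s_k}$. The same holds for $p+s^H$ and normalized hyperplanes. Both statements follow from the two formulas for $A$.

**Proposition 8.2.** *Let $0<\gamma\le1$ and $C_0\ge1$. There is $R_0$ such that no nonempty $\lambda$-separated sequence with $\min_k\lambda_k\ge R_0$ satisfies*
$$M(p)\le C_02^{-(\kappa+3\gamma)\cdot\tau}\quad\text{for all }p=(\alpha,\beta,\tau)\in\Pi_+\text{ with }\tau\le\lambda.\tag{1}$$

**Proof of Theorem 5.1.** Replace any zero $\theta_i^k$ by a unit vector. At the cost of a constant factor in $N$, assume that in each facet the same coordinate of $\theta_i^k$ is largest in absolute value for all $i$. Dividing by this coordinate turns $\langle\theta_j^k,x_i^k-x_j^k\rangle$ into $A^k(\omega_i,\omega_j)$ for suitable flags, and does not decrease its absolute value.

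Let $N(\lambda)$ be the maximal length of a $\lambda$-separated sequence, and put $\kappa'=\kappa+3\gamma$. Since $\gamma$ is arbitrary, it suffices to prove
$$N(\lambda)\le C_*2^{\kappa'\cdot\lambda}\qquad(\lambda\in\mathbb Z_{\ge0}^K).\tag{2}$$
We induct on $K$. For $K=0$ the length is at most one. Take $R_0$ from Proposition 8.2 with $C_0=2^{|\kappa'|}$.

If $\lambda_k<R_0$, divide facet $k$ into $\mathcal O(1)$ cubes on which $|A^k|<2^{-\lambda_k}$. The flags in each cube are separated by the other facets. By induction, some $C_*$ satisfies (2) for all such $\lambda$.

Suppose (2) fails with this $C_*$. Take a counterexample with $|\lambda|$ minimal, so $\min_k\lambda_k\ge R_0$. By (C3), a $p$-cell contains at most $N(\lceil\lambda-\tau\rceil)$ of its flags. If some $\tau_k\ge1$, minimality gives (1). Otherwise (1) is trivial. This contradicts Proposition 8.2. ∎

### 8.2 A common scale for all facets

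Let $f$ be a function on $\mathcal D$ or $\mathcal D_+$. We call it *submodular* if
$$f(q\vee q')+f(q\wedge q')\le f(q)+f(q')$$
whenever all four points lie in its domain. A point $p\in\Pi$ is *$\eta$-good at scale $t$* if
$$f(p+s^P)+f(p+s^H)-2f(p)\ge2(\kappa+\gamma)\cdot s-\eta(t+|s|)\quad\text{for all }s\ge0.$$

Let $e_1,\dots,e_K$ be the standard basis of $\mathbb R^K$. For $0\le l\le K$, set
$$q_l=p+t\sum_{k\le l}e_k^H+t\sum_{k>l}e_k^P,$$
and define
$$E_f(p,t)=f(q_K)-f(p)-\sum_{l=1}^K\big[f(q_{l-1}\vee q_l)-f(q_{l-1})\big].\tag{3}$$
Goodness will control high frequencies, and $E_f$ will control the number of coarse incidences.

**Lemma 8.3.** *Let $f_0:\mathcal D_+\to\mathbb R$ be Lipschitz, submodular, and $1$-Lipschitz in each $\tau_k$. Suppose $f_0(0)=0$ and $f_0\ge(\kappa+3\gamma)\cdot\tau$ on $\Pi_+$. Then the facets can be relabeled so that the following holds. For every $\eta>0$, there are $p\in\Pi_+$ and $t>0$ such that $p$ is $\eta$-good at scale $t$ and $E_{f_0}(p,t)\le(K+\eta)t$.*

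*Proof.* All limits of functions below are locally uniform and taken along subsequences, using Arzelà–Ascoli.

**Step 1: a compact family.** For $p\in\Pi$ and $t>0$, write
$$f^{p,t}(q)=\big(f(p+tq)-f(p)\big)/t.$$
Let $\mathcal F$ consist of all limits of $f_0^{p_n,t_n}$, where every coordinate of $p_n/t_n$ tends to $+\infty$ and $p_n$ is $o(1)$-good at scale $t_n$. Members of $\mathcal F$ are defined on all of $\mathcal D$. They inherit submodularity and the Lipschitz bounds. A diagonal argument shows that $\mathcal F$ is compact. It also has the following closure property.

$(*)$ *If $f\in\mathcal F$ and $p_n$ is $o(1)$-good for $f$ at scale $t_n$, then every limit of $f^{p_n,t_n}$ lies in $\mathcal F$.*

To see this, write $f=\lim g_j$, where $g_j$ is a rescaling of $f_0$ for which $0$ is $o(1)$-good at scale $1$. Suppose $p$ is $\eta$-good for $f$ at scale $t$, with $\eta>0$. Then it is $2\eta$-good for $g_j$ when $j$ is large. For $|s|$ above a threshold depending on $p$ and $\eta$, this follows from the goodness of $0$ and the Lipschitz bound. Below the threshold it follows from convergence. Another diagonal argument gives $(*)$.

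**Step 2: an extremal linear minorant.** On $\Pi$, use the coordinates $(\tau,\xi)$ with $\xi=\alpha-\beta$. Write linear forms as $\ell=\sigma\cdot\tau+\zeta\cdot\xi$, so that $\ell(s^P)+\ell(s^H)=2\sigma\cdot s$. Let
$$\mathcal T=\{(f,\ell):f\in\mathcal F,\ f\ge\ell\text{ on }\Pi,\ \sigma\ge\kappa+\gamma\}.$$
The Lipschitz constant bounds $\ell$, so $\mathcal T$ is compact.

We first find a pair in $\mathcal T$ with $\sigma\ge\kappa+2\gamma$. On $\Pi_+$, the function
$$\psi(p)=\min_{p'\in p+\Pi_+}\big[f_0(p')-(\kappa+2\gamma)\cdot\tau(p')\big]$$
is Lipschitz and nondecreasing. By Rademacher's theorem it is differentiable at some interior point $p$. Let $p'$ attain the minimum there. Whenever $p+h\in\Pi_+$,
$$f_0(p'+h)-f_0(p')\ge(\kappa+2\gamma)\cdot\tau(h)+\psi(p+h)-\psi(p).$$
Thus $p'$ is $0$-good. A limit of $f_0^{p',t}$ as $t\to0$ gives the required pair.

For $a\in(0,1]$, to be fixed below, maximize over $\mathcal T$ the function
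$$\Phi(\ell)=\sum_k\ln(\sigma_k-\kappa_k-\gamma)+a\|\zeta\|^2.$$
Let $\ell^*=(\sigma^*,\zeta^*)$ be a maximizer. Since $\Phi(\ell^*)\ge K\ln\gamma$ and $\ell^*$ is bounded, we have $\sigma^*\ge\kappa+\gamma+c_0$ for some $c_0>0$. This constant, and the constants $c_1,C_1,C_2$ below, do not depend on $a$.

Regard the gradient
$$\mathbf e=\nabla\Phi(\ell^*)=\Big(\big((\sigma_k^*-\kappa_k-\gamma)^{-1}\big)_k,\ 2a\zeta^*\Big)$$
as a vector of $\Pi$ in the coordinates $(\tau,\xi)$. For small $a$, all of its $(\alpha,\beta,\tau)$-coordinates are at least some $c_1>0$. For $w=(w_\tau,w_\xi)$ with $\|w_\tau\|\le c_0/2$,
$$\Phi(\ell^*+w)-\Phi(\ell^*)\ge\mathbf e\cdot w-C_1\|w_\tau\|^2+a\|w_\xi\|^2.\tag{4}$$

Let $\mathcal F^*=\{f\in\mathcal F:f\ge\ell^*\text{ on }\Pi\}$. For $f\in\mathcal F^*$, put $U=f-\ell^*$ on $\Pi$, and call the zeros of $U$ *contact points*. The origin is one. If $U(p_n)\to0$, then $p_n$ is $o(1)$-good at scale $1$. By $(*)$, the limits of the translates $f^{p_n,1}$ then lie in $\mathcal F^*$.

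**Step 3: there are many contact points.** Fix $f\in\mathcal F^*$. For $0<\epsilon\le c_0/2$, define
$$V(p)=\inf_{p'\in\Pi}\Big\{U(p')+\epsilon\|\tau-\tau'\|+\frac{c_0}2\|\xi-\xi'\|\Big\}.$$
This function is $\epsilon$-Lipschitz in $\tau$ and $(c_0/2)$-Lipschitz in $\xi$.

Suppose $V$ has gradient $w$ at $p$. Take $t_n\to0$, and let $p_n$ attain the infimum within $t_n^2$. For all $h\in\Pi$,
$$U(p_n+h)-U(p_n)\ge V(p+h)-V(p)-t_n^2.$$
For $h=s^P$ or $h=s^H$, the right side is at least $-c_0|s|-t_n^2$. So $p_n$ is $2t_n$-good at scale $t_n$. A limit of $f^{p_n,t_n}$ therefore belongs to $\mathcal F$, and it dominates $\ell^*+w$ on $\Pi$. Maximality and (4) give
$$\mathbf e\cdot w\le C_1\epsilon^2-a\|w_\xi\|^2.$$
This bound holds almost everywhere. Completing the square and integrating, we obtain for all $p\in\Pi$, $r>0$ and $y\in\mathbb R^K$,
$$V\big(p+r\mathbf e+(0,y)\big)\le V(p)+C_1r\epsilon^2+\frac{\|y\|^2}{4ar}.\tag{5}$$
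We draw three consequences.

*(i) If $p$ is a contact point, so is $p+r\mathbf e$ for every $r>0$.* By (5) with $y=0$, there is a point within $\mathcal O(r\epsilon)$ of $p+r\mathbf e$ at which $U=\mathcal O(r\epsilon^2)$. Let $\epsilon\to0$.

*(ii) Let $f'\in\mathcal F^*$ be a limit of $f^{r_j\mathbf e,1}$ with $r_j\to\infty$. For every $r_0\in\mathbb R$ and $y\ne0$, the function $f'$ has a contact point*
$$r_0\mathbf e+(x,y)\qquad\text{with}\qquad\|x\|\le(C_1+1)\|y\|/\sqrt a.$$
Apply (5) with $p=0$, $r=r_j+r_0$ and $\epsilon=\|y\|/(r\sqrt a)$. Its right side equals $(C_1+\frac14)\epsilon\|y\|/\sqrt a$, which tends to zero. So at near-minimizers in the definition of $V$, both $U$ and the $\xi$-displacement tend to zero, while the $\tau$-displacement obeys the stated bound. Pass to the limit.

*(iii) Let $W$ be any nonempty subset of the $3K$ coordinates $\alpha_k,\beta_k,\tau_k$. For every $n\ge1$, the function $f'$ has a contact point $p_n$ with $\xi(p_n)\ge n/2$ whose smallest $W$-coordinate is $0$.* Use (ii) with $y=(n,\dots,n)$ and $r_0=-C_2n/\sqrt a$. If $C_2$ is large, all $3K$ coordinates of $r\mathbf e+(x,y)$ are negative at $r=r_0$ and positive at $r=-r_0$. By (i) applied to $f'$, the whole segment consists of contact points. On it, $\xi_k\ge n-2C_2|\zeta_k^*|\sqrt a\,n$. We now fix $a$ small enough that this is at least $n/2$. The intermediate value theorem gives $p_n$.

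**Step 4: splitting the coordinates.** We construct $f\in\mathcal F^*$ and a partition of the coordinates into blocks $B_1,\dots,B_j$ and a remainder $W$, such that
$$f(q)=\sum_{i\le j}f_i(q_{B_i})+f_W(q_W)\tag{6}$$
with Lipschitz summands. In each facet, the coordinates will leave $W$ one at a time, in the order $\beta_k,\tau_k,\alpha_k$. Start with $j=0$. The form (6) is preserved under limits of translates.

The domain of $f_W$ is the projection $\mathcal D_W$ of $\mathcal D$. Its only constraints come from facets lying wholly in $W$. The function $f_W$ is submodular, as one sees by fixing the other coordinates with their $\beta_k$ large.

Suppose $W\ne\emptyset$. Replace $f$ by $f'$ and take the points $p_n$ from (iii). Along a subsequence, each $W$-coordinate of $p_n$ either converges or tends to $+\infty$. Let $B_{j+1}$ consist of those that converge. It is nonempty.

Since $\alpha_k-\beta_k\to\infty$ and $\tau_k=\alpha_k+\beta_k$, only the first remaining coordinate in the list $(\beta_k,\tau_k,\alpha_k)$ can converge. So the required order is respected. Moving $p_n$ by $o(1)$ within $\Pi$, we may write its $W$-part as $(b_0,h_n)$. Here $b_0\in\mathbb R^{B_{j+1}}$ is constant, and all coordinates of $h_n$ tend to $+\infty$.

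Increasing the $B_{j+1}$-coordinates preserves $\mathcal D_W$. For $b\le b'$, consider
$$h\longmapsto f_W(b_0+b',h)-f_W(b_0+b,h).$$
This function is bounded, and it is nonincreasing by submodularity. It therefore tends to its infimum whenever all coordinates of $h$ tend to $+\infty$ within its domain.

Replace $f$ by a limit of $f^{p_n,1}$, which lies in $\mathcal F^*$. Now $f_W(b',h)-f_W(b,h)$ does not depend on $h$. The same holds for incomparable $b,b'$, by passing through $b\vee b'$. Any finitely many values of $b$ admit a common $h$, and conversely. Hence $f_W$ is the sum of a Lipschitz function of $b$ and a Lipschitz function of $h$.

This gives (6) with one more block. After at most $3K$ repetitions, $W$ is empty.

**Step 5: evaluating $E_f$.** Relabel the facets so that the block indices of $\beta_1,\dots,\beta_K$ are nondecreasing. Then the block of $\beta_l$ contains no $\alpha_k$ or $\tau_k$ with $k\ge l$.

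Take $p=0$ and $t=1$ in (3). Put $r_l=\sum_{k\le l}e_k^H$, and let $\mathbf b_l$ be the unit vector of the coordinate $\beta_l$. Then $q_{l-1}\vee q_l=q_{l-1}+\mathbf b_l$. Moreover, $q_{l-1}$ and $r_{l-1}$ agree on the block of $\beta_l$. By (6) and the Lipschitz bound in $\tau_l$,
$$f(q_{l-1}\vee q_l)-f(q_{l-1})=f(r_{l-1}+\mathbf b_l)-f(r_{l-1})\ge f(r_l)-f(r_{l-1})-1.$$
Since $r_0=0$ and $r_K=q_K$, summing gives $E_f(0,1)\le K$.

Finally, $f\in\mathcal F$ is a limit of functions $f_0^{p_n,t_n}$ with $p_n$ being $o(1)$-good at scale $t_n$. Taking $(p,t)=(p_n,t_n)$ for large $n$ proves the lemma. ∎

### 8.3 A Fourier estimate

Fix a sequence of $N$ flags and $p=(\alpha,\beta,\tau)\in\Pi_+$. For $y\in\mathbb R^K$, define
$$S(y)=N^{-2}\sum_{\substack{i<j\\\text{same }p\text{-cell}}}\exp\Big(2\pi\mathrm i\sum_ky_k2^{\tau_k}A^k(\omega_i,\omega_j)\Big).$$
For $s\in\mathbb Z_{\ge0}^K$, let $\Omega_s$ be the set where $|y_k|\le1$ if $s_k=0$, and $2^{s_k-1}<|y_k|\le2^{s_k}$ otherwise.

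**Lemma 8.4.** *For every $s$,*
$$\int_{\Omega_s}|S|\lesssim(1+|p|+|s|)\,2^{\kappa\cdot s}\sqrt{M(p+s^P)M(p+s^H)}.$$

*Proof.* Normalize each cell by (C3). For a suitable $\varphi$ with $|\varphi|\le1$, the integral equals $N^{-2}\sum G(\omega_i,\omega_j)$, summed over the same pairs, where
$$G(u,z;v,c)=\int_{\Omega_s}\varphi(y)\exp\Big(2\pi\mathrm i\sum_ky_k(z^k-\langle v^k,u^k\rangle-c^k)\Big)dy.$$

Restrict $u$ and $v$ to fixed bounded cubes. After Fourier transforms in $z$ and $c$, the operator with kernel $G$ acts at frequency $y$ as $\varphi(y)$ times a tensor product. The $k$-th factor has kernel $e^{-2\pi\mathrm iy_k\langle v^k,u^k\rangle}$. Its $L^2$ norm is $\lesssim(1+|y_k|)^{-(d_k-1)/2}$, by Plancherel for $|y_k|\ge1$ and trivially otherwise. So the operator has norm
$$\lesssim\prod_k2^{-s_k(d_k-1)/2}.\tag{7}$$
The same bound holds after boundedly many derivatives of $G$, if each derivative in facet $k$ is multiplied by $2^{-s_k}$. Indeed, the result is a finite sum of kernels of the same form, multiplied by monomials in $u$ and $v$.

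Tile the point space and the hyperplane space by boxes of side $2^{-s_k}$ in facet $k$. On an interval $J$ of length $h$, a smooth function satisfies
$$g(x)=h^{-1}\int_J\big[g(x')+\phi(x,x')\,hg'(x')\big]dx'\qquad\text{with }|\phi|\le1.$$
Apply this identity to $G$ in every variable. For index sets $I,I'$ in one cell, it writes $\sum_{I\times I'}G$ as boundedly many pairings with the kernels just described.

The test functions are bounded by the number of points, or hyperplanes, in a box divided by its volume. By (C2) and (C3), their squared $L^2$ norms are
$$\lesssim|I|\,NM(p+s^P)\prod_k2^{s_kd_k}\qquad\text{and}\qquad\lesssim|I'|\,NM(p+s^H)\prod_k2^{s_kd_k}.$$
With (7), this gives
$$\Big|\sum_{I\times I'}G\Big|\lesssim N2^{\kappa\cdot s}\sqrt{|I||I'|\,M(p+s^P)M(p+s^H)}.\tag{8}$$

It remains to impose $i<j$. Bisect $[N]$ recursively to depth $L$. The pairs first split at a given depth form rectangles $I\times I'$, one for each interval and cell. These satisfy $\sum\sqrt{|I||I'|}\le N$, and we apply (8) to each.

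At most $N^22^{-L}$ pairs are never split, and $|G|\lesssim2^{|s|}$. Since $M(q)\ge2^{-\mathcal O(1+|q|)}$, choosing $L$ to be a large multiple of $1+|p|+|s|$ finishes the proof. ∎

### 8.4 Proof of Proposition 8.2

Suppose there are counterexamples with $R=\min_k\lambda_k\to\infty$. Put $\rho=R/\sqrt{\log R}$.

**Uniformization.** Consider the resolutions in $[0,R]^{3K}$ on a grid of spacing $R/\lfloor\log R\rfloor$. There are $(\log R)^{\mathcal O(1)}$ of them, and each has at most $2^{CR}$ cells.

Discard the flags that lie, at some grid resolution, in a cell of mass below $2^{-(C+1)R}$. This removes a fraction $o(1)$. Classify the others by the dyadic sizes of their cells at all grid resolutions, and keep the largest class. It contains a fraction $2^{-o(\rho)}$ of the flags. From now on, $N$ and $M$ refer to this subsequence. Inequality (1) holds for it with $2^{o(\rho)}$ in place of $C_0$. In particular, $N\ge2^{R-o(\rho)}$.

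At grid resolutions, the number of occupied cells times $M(q)$ is $2^{o(\rho)}$. By (C1) and (C2), this extends to all resolutions in $[0,R]^{3K}$, because the spacing is $o(\rho)$.

Let $h(q)$ be the Shannon entropy of the $q$-cell of a uniformly chosen flag. By (C1) and (C2), a $q$-cell determines the $q'$-cell up to $2^{\mathcal O(1+|(q'-q)_+|)}$ choices. The $q$-cell and $q'$-cell together determine the $(q\vee q')$-cell up to $\mathcal O(1)$ choices. By the submodularity of entropy, $h$ is therefore Lipschitz and submodular up to an additive $\mathcal O(1)$. It is also $1$-Lipschitz in each $\tau_k$ up to $\mathcal O(1)$, directly from the definition of cells.

Along a subsequence, $h(\rho q)/\rho$ thus converges to a function $f_0$ satisfying the hypotheses of Lemma 8.3. Entropy lies between $-\log M$ and the logarithm of the number of occupied cells. So, locally uniformly in $q$,
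$$M(\rho q)=2^{-\rho f_0(q)+o(\rho)},\qquad\#\{\text{occupied }\rho q\text{-cells}\}=2^{\rho f_0(q)+o(\rho)}.\tag{9}$$

Apply Lemma 8.3 with $\eta=\gamma/8$ to obtain fixed $p=(\alpha,\beta,\tau)$ and $t$. Define $S$ using the $\rho p$-cells. Let $\chi\ge0$ be smooth and even, supported in $(-1,1)$, positive on $[-\frac12,\frac12]$, and of integral one. For $r\in\mathbb R^K$, put
$$\mathcal I(r)=N^{-2}\sum_{\substack{i<j\\\text{same }\rho p\text{-cell}}}\prod_k2^{r_k}\chi\big(2^{r_k+\rho\tau_k}A^k(\omega_i,\omega_j)\big)=\int S(y)\prod_k\hat\chi(2^{-r_k}y_k)\,dy.$$
By separation, $\mathcal I(r'')=0$ for $r''=\lambda-\rho\tau$. Let $r'$ have all coordinates equal to $\rho t-C$, for a large constant $C$. We show that $\mathcal I(r')$ is too large for this to hold.

**Many coarse incidences.** Let $q_0,\dots,q_K$ be as in (3). Partition the flags according to their $\rho p$-cell and their $\rho q_l$-cell. This $l$-th partition has $n_l=2^{\rho f_0(q_l)+o(\rho)}$ occupied parts.

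For $l=0,\dots,K$ in turn, delete the first $m_l=\lfloor N/((2K+2)n_l)\rfloor$ surviving flags of each part, or all of them if there are fewer. At least $N/2$ flags survive. A flag surviving stage $l$ has, in its part, at least $m_l$ earlier flags that survived the previous stages. Choosing backwards, we obtain at least
$$\frac N2\prod_lm_l=N^{K+2}\,2^{-\rho\sum_lf_0(q_l)-o(\rho)}$$
chains $i_0<i_1<\dots<i_{K+1}$ in which $i_l$ and $i_{l+1}$ share a part of the $l$-th partition.

Each chain lies in one $\rho p$-cell, which we normalize. By (C3), in facet $k$ the point stays fixed from $i_0$ to $i_k$, and the hyperplane stays fixed from $i_k$ to $i_{K+1}$, both up to $\mathcal O(2^{-\rho t})$. This has two consequences.

First, the point of $\omega_{i_k}$ lies on its own hyperplane. Hence
$$2^{\rho\tau_k}|A^k(\omega_{i_0},\omega_{i_{K+1}})|\lesssim2^{-\rho t}\qquad\text{for every }k.$$

Second, for $1\le l\le K$, the endpoints approximately determine the points of $\omega_{i_l}$ in facets $k\ge l$ and its hyperplanes in facets $k\le l$. Any two candidates for $\omega_{i_l}$ are therefore $\rho(q_{l-1}\vee q_l)$-close. By (C2) and (9), there are at most $N2^{-\rho f_0(q_{l-1}\vee q_l)+o(\rho)}$ candidates.

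Dividing, the chains have at least $N^22^{-\rho(f_0(p)+E_{f_0}(p,t))-o(\rho)}$ distinct pairs of endpoints. Each contributes $\gtrsim N^{-2}2^{K\rho t}$ to $\mathcal I(r')$. Thus
$$\mathcal I(r')\ge2^{-\rho(f_0(p)+\eta t)-o(\rho)}.\tag{10}$$

**Passing to the fine scale.** For $s\in\mathbb Z_{\ge0}^K$, put $s'=s\wedge r''$. Uniformly in $s$,
$$\sqrt{M(\rho p+s^P)M(\rho p+s^H)}\le2^{-\rho f_0(p)-(\kappa+\gamma-\eta)\cdot s'+\eta\rho t+o(\rho)}.\tag{11}$$
Indeed, by (C2) we may replace $s$ by $s'$ on the left at the cost of a constant. If $\gamma|s'|\le\rho f_0(p)$, use (9) and the goodness of $p$. Otherwise use (1), whose extra factor $2^{-2\gamma|s'|}$ is at most $2^{-\rho f_0(p)}$.

The function $\hat\chi$ is Lipschitz and rapidly decreasing, with $\hat\chi(0)=1$. Also $r'\le r''$ for large $R$. So on $\Omega_s$,
$$\Big|\prod_k\hat\chi(2^{-r_k'}y_k)-\prod_k\hat\chi(2^{-r_k''}y_k)\Big|\lesssim\min\{1,2^{|s|-\rho t}\}\,2^{-(\kappa+1)\cdot(s-s')}.$$
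The minimum is at most $2^{\gamma(|s|-\rho t)/2}$. Combining this with Lemma 8.4 and (11) gives
$$|\mathcal I(r')-\mathcal I(r'')|\le2^{-\rho(f_0(p)+\gamma t/2-\eta t)+o(\rho)}\sum_s(1+|s|)2^{-(\gamma/2-\eta)|s|}.$$
The series converges, and $\mathcal I(r'')=0$. Since $\gamma/2-\eta>\eta$, this contradicts (10) as $\rho\to\infty$. Proposition 8.2 follows, and with it Theorem 5.1. ∎

### 8.5 Future work

Three limitations remain. (1) The compactness argument gives no explicit rate for the $o(1)$ term, and the dimensions are held fixed. (2) The lower bound uses polynomially many arms in $T$, so smaller arm sets may allow a smaller exponent. (3) Algorithm 1 enumerates both $\mathbf S_t$ and a net of parameters, so its running time is exponential in $\sum_kd_k$.
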